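\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcvx}{\mathcal{F}^{\mathrm{cvx}}}
\newcommand{\Fct}{\mathcal{F}^{\mathrm{ct}}}
\newcommand{\Fqcx}{\mathcal{F}^{\mathrm{qcx}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Sharp Probe Complexity of Convex, Convex Transformable, and Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

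\begin{abstract}
Park and Kim approximate a Lipschitz quasiconvex function of $d$ variables to accuracy $\eps$ by a maximum of monotone responses to $O(\eps^{-d})$ linear probes. We determine how many probes are needed. For every $d\ge2$ and in every $L^p$ norm, the worst-case number has order $\eps^{-d/2}$ for quasiconvex functions and order $\eps^{-(2d-1)/4}$ for convex and convex transformable functions. If $T$ unrelated targets must share their probes, the number grows by a factor of order $\sqrt T$ until it reaches $\eps^{-(d-1)}$. The quasiconvex bound rests on a sharp simultaneous version of Dudley's theorem: any $T$ convex bodies in the unit ball have $\eps$-approximating polytopes whose facet normals come from one set of $O(\sqrt T\,\eps^{-(d-1)/2})$ directions. We also determine all of these complexities, up to logarithmic factors, when each probe is a projection of rank $k$. For example, every convex body in the unit ball of $\R^3$ is recovered to accuracy $\eps$ from $O(\eps^{-2/3})$ well-chosen silhouettes, and this exponent is optimal.
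\end{abstract}

\section{Introduction}\label{sec:intro}

A continuous quasiconvex function is a supremum of nondecreasing functions of linear forms. Keeping finitely many terms gives the model
\begin{equation}\label{eq:probe}
F(x)=\max_{1\le i\le N}\phi_i(a_i^\top x),\qquad a_i\in\mathbb S^{d-1},\quad \phi_i\text{ nondecreasing},
\end{equation}
which is quasiconvex for all parameter values. Park and Kim \cite{PK} call the forms $a_i^\top x$ \emph{probes}, and they base the approximation theory of their input quasiconvex neural network (IqCNN) on \eqref{eq:probe}. They attach one probe to each point of a net of the domain. Uniform accuracy $\eps$ then costs $O(\eps^{-d})$ probes and $O(\eps^{-(d+1)})$ parameters.

The number of probes is the number of branches of the network, and also the number of linear measurements that it takes of its input. How small can this number be? Does it drop when the target has a convex latent function?

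These questions differ from that of counting affine pieces. One probe supplies a facet to every sublevel set of $F$, so the problem is to approximate a whole family of convex sets with few facet normals in total. Classical results give two solutions. One can approximate each set separately by Dudley's theorem \cite{Dudley}, or one can use a net of directions that is fine enough for all convex sets. We show that in general a combination of random and adapted directions beats both by a power of $\eps$, and that this combination is optimal. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\caption{Worst-case number of probes at accuracy $\eps$, up to constants, for $d\ge2$. The middle column is the best upper bound obtained directly from the results in Section~\ref{sec:poly}. In the last row a probe is a facet normal and $T\le\eps^{-(d-1)}$.}\label{tab}
\begin{tabular}{lll}
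\toprule
Target & Earlier bound & Sharp order\\
\midrule
Convex & $\eps^{-d/2}$ & $\eps^{-(2d-1)/4}$\\
Convex transformable & $\eps^{-d/2}$ & $\eps^{-(2d-1)/4}$\\
Quasiconvex & $\eps^{-\min\{d-1,\,(d+1)/2\}}$ & $\eps^{-d/2}$\\
$T$ convex sets & $\min\{T\eps^{-(d-1)/2},\eps^{-(d-1)}\}$ & $\sqrt T\,\eps^{-(d-1)/2}$\\
\bottomrule
\end{tabular}
\end{table}

The last row explains the others. A quasiconvex function behaves like $\eps^{-1}$ unrelated convex sets, whereas a convex function behaves like $\eps^{-1/2}$ of them. A convex latent function therefore saves a factor of order $\eps^{-1/4}$.

We make the following contributions.
\begin{itemize}
\item We prove matching upper and lower bounds on the number of probes for each class, for every number of targets and every $L^p$ norm.
\item We construct an IqCNN with $O(\eps^{-d/2})$ branches and $O(\eps^{-(d+1)/2})$ parameters. Both orders are optimal for \eqref{eq:probe} with piecewise-linear responses.
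\item We show that Dudley's bound for each of $T$ convex sets is compatible with a total number of normals that grows like $\sqrt T$.
\item We find the optimal exponents when each branch reads $k$ linear features, for every $k<d$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:arch} define the targets and the models, and Section~\ref{sec:main} states the results. Section~\ref{sec:select} develops a method for choosing probes, which Sections~\ref{sec:cvx} and~\ref{sec:qcx} apply to the two kinds of targets. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Related Work}\label{sec:related}

\subsection{Structure-Preserving Networks and Ridge Approximation}
The IqCNN of \cite{PK} is a maximum of monotone transforms of input convex neural networks \cite{Amos}. Its approximation theorem \cite[Section 8]{PK} quantifies a supremal representation attributed there to Xu \cite{Xu}, and it comes without a lower bound. For \emph{sums} of functions of $k$ linear features, Geuchen et al.\ \cite{GSSV} obtain sharp rates on Sobolev classes. In their setting, features chosen independently of the target attain the optimal rate. For maxima, we find that adapting the features to the target usually changes the exponent.

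\subsection{Polytope and Max-Affine Approximation}\label{sec:poly}
A convex set in the unit ball has an $\eps$-approximating polytope with $O(\eps^{-(d-1)/2})$ facets \cite{Dudley}, and the ball needs that many. Applied to an epigraph, this gives $O(\eps^{-d/2})$ affine pieces for a Lipschitz convex function; see also \cite{BGS}. Applied to $O(\eps^{-1})$ sublevel sets, it gives $O(\eps^{-(d+1)/2})$ facets for a quasiconvex function. A fixed net of $O(\eps^{-(d-1)})$ normals serves all convex sets in the ball; see \cite[Theorem 1]{Rieger}. Polytopes with shared normals are used in verification as template polyhedra \cite{SSM}, and intersections of silhouette cylinders are known in computer vision as visual hulls \cite{Laurentini}.

\subsection{Polarity and Random Coverings}
The closest work in technique is that of Arya, da Fonseca and Mount \cite{AFM} and of Arya, Arya, da Fonseca and Mount \cite{AAFM}. To approximate a single body, they use the reciprocity between the volume of a cap and that of a corresponding cap of the polar body. Lemma~\ref{lem:stable} is a functional form of their idea. Sampling at random and then filling the gaps goes back to Rogers \cite{Rogers}, and was used for polytope approximation in \cite{NNR}. Our lower bound for $k\ge2$ uses random Cantor-type sets that meet all thin tubes sparsely, in the spirit of \cite{SS}, and the moment argument of Khas'minskii \cite{Khas}.

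\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We fix integers $d\ge2$ and $1\le k\le d-1$, and put
\[
r:=d-k,\qquad \theta:=\frac{r}{d-1+r}=\frac{d-k}{2d-k-1}.
\]
Thus $\theta=1/2$ when $k=1$. The domain $K\subset\R^d$ is compact and convex, and it contains $0$ in its interior. We write $B$ for the closed Euclidean unit ball, $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $h_Z(q):=\max_{y\in Z}q^\top y$ for the support function of $Z$. The symbol $|\cdot|$ denotes volume or cardinality. The unit ramp is $\chi(s):=\relu(s)-\relu(s-1)$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $K$ and the fixed parameters $\delta_0,L,M$ below, and never on $\eps$ or $T$.

\subsection{Function classes}
We use the classes of \cite{PK}. Recall that a function is quasiconvex if its sublevel sets are convex.

\begin{definition}[Target classes]
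Fix $\delta_0,L,M>0$.
\begin{itemize}
\item $\Fcvx(M)$ consists of the restrictions to $K$ of convex functions on the open $\delta_0$-neighborhood of $K$ that have an $M$-Lipschitz gradient and satisfy $f(0)=0$, $\nabla f(0)=0$.
\item $\Fct(M)$ consists of the functions $\varphi\circ u$ with $u\in\Fcvx(M)$, $\varphi(0)=0$, $0\le\varphi'\le1$ and $\operatorname{Lip}(\varphi')\le1$.
\item $\Fqcx(L)$ consists of the $L$-Lipschitz quasiconvex functions on $K$ with $f(0)=0$.
\end{itemize}
\end{definition}

\subsection{Classical tools}
Besides Helly's theorem, we use three standard facts; see \cite{Schneider} for the first two and \cite{LW} for the third.
\begin{itemize}
\item \emph{John's theorem.} Every convex body in $\R^d$ has a translate that lies between $Q$ and $dQ$, for some ellipsoid $Q$ centered at $0$.
\item \emph{Steiner's formula} implies $|(Z+\eta B)\setminus Z|\le C\eta$ for every nonempty compact convex $Z\subset B$ and $0<\eta\le1$.
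\item \emph{The Loomis--Whitney inequality} implies that every bounded $\sigma$-compact set $X\subset\R^{d-1}$ has a projection onto $r$ of the coordinates with volume at least $|X|^{r/(d-1)}$.
\end{itemize}

\section{Probe architectures}\label{sec:arch}

\begin{definition}[Rank-$k$ probe model]
A \emph{rank-$k$ probe} is a $k$-dimensional linear subspace of $\R^d$. For a finite nonempty family $\Ecal$ of such probes, let
\[
\Pcal(\Ecal):=\Bigl\{x\mapsto\max_{E\in\Ecal}g_E(\Pi_Ex)\;:\;g_E:E\to\R\text{ quasiconvex}\Bigr\}.
\]
\end{definition}

Every member of $\Pcal(\Ecal)$ is quasiconvex. For $k=1$ the model contains \eqref{eq:probe}. Conversely, our constructions for $k=1$ have the form \eqref{eq:probe}, with at most two unit vectors on each line. For general $k$ the model contains every IqCNN in which the input weights of each branch span at most $k$ dimensions. The lower bounds therefore apply to such networks whatever the sizes and activations of their branches.

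\begin{definition}[Probe complexity]
For a class $\mathcal F$, let $N_{k,p}(\mathcal F,T,\eps)$ be the least $N$ with the following property. For all $f_1,\dots,f_T\in\mathcal F$ there are a family $\Ecal$ of at most $N$ rank-$k$ probes and functions $F_t\in\Pcal(\Ecal)$ such that
\[
\|f_t-F_t\|_{L^p(K)}\le\eps\qquad(1\le t\le T).
\]
Likewise, let $N_k^{\mathrm{set}}(T,\eps)$ be the least $N$ such that any nonempty compact convex sets $Z_1,\dots,Z_T\subset B$ admit a family $\Ecal$ of at most $N$ rank-$k$ probes with
\[
\bigcap_{E\in\Ecal}(Z_t+E^\perp)\subset Z_t+\eps B\qquad(1\le t\le T).
\]
\end{definition}

The last intersection is the largest set that has the same projections as $Z_t$ onto all the probes. For $k=1$ it is a polyhedron whose facet normals lie on the lines of $\Ecal$.

\section{Summary of main results}\label{sec:main}

For $\gamma\in\{0,\frac12,1\}$, define
\[
\Phi_\gamma(T,\eps):=\min\Bigl\{\bigl(T\eps^{-(d-1+\gamma)}\bigr)^{\theta},\ \eps^{-r}\Bigr\}.
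\]

\begin{theorem}[Probe complexity]\label{thm:main}
Let $1\le p\le\infty$, and let $(N,\gamma)$ be any of the pairs
\[
\begin{array}{ll}
N=N_k^{\mathrm{set}}(T,\eps), & \gamma=0,\\[2pt]
N=N_{k,p}(\Fcvx(M),T,\eps)\ \text{ or }\ N_{k,p}(\Fct(M),T,\eps), & \gamma=\frac12,\\[2pt]
N=N_{k,p}(\Fqcx(L),T,\eps), & \gamma=1.
\end{array}
\]
There are constants $c,C,\eps_0>0$ such that, for all integers $T\ge1$ and all $0<\eps\le\eps_0$,
\begin{align*}
c\,\Phi_\gamma(T,\eps)&\le N\le C\,\Phi_\gamma(T,\eps) &&\text{if }k=1,\\
\frac{c\,\Phi_\gamma(T,\eps)}{\log^{d+2}(1/\eps)}&\le N\le C\,\Phi_\gamma(T,\eps) &&\text{if }k\ge2.
\end{align*}
The bounds with $\gamma=\frac12$ also hold for the class of all $L$-Lipschitz convex functions on $K$.
\end{theorem}

The case $k=1$ gives Table~\ref{tab}. Taking $T$ large shows that a target-independent set of rank-one probes must have size of order $\eps^{-(d-1)}$. The case $d=3$, $k=2$, $T=1$, $\gamma=0$ gives the exponent $2/3$ for silhouettes.

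\begin{theorem}[IqCNN with optimally many branches and breakpoints]\label{thm:net}
For every $f\in\Fqcx(L)$ and $0<\eps\le\eps_0$ there is a function $F$ of the form \eqref{eq:probe} with
\[
\|f-F\|_{L^\infty(K)}\le\eps,\qquad N\le C\eps^{-d/2},
\]
whose responses are continuous and piecewise linear with at most $C\eps^{-(d+1)/2}$ breakpoints in total. In particular, $F$ is a ReLU IqCNN with $O(\eps^{-(d+1)/2})$ parameters. For functions of this form, neither the order of $N$ nor that of the number of breakpoints can be lowered, even if the other quantity is unrestricted.
\end{theorem}

The parameter bound alone is what Dudley's theorem gives level by level. What is new is that it can be met with far fewer branches, and that both counts are optimal.

\section{Probe selection by sampling and repair}\label{sec:select}

In this section $0<\eps\le1$, and $h:B\to\R$ is convex and $1$-Lipschitz. For $x\in\R^d$ and $q\in B$, set
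\begin{gather*}
g(x):=\max_{q\in B}\bigl(q^\top x-h(q)\bigr),\qquad D(x,q):=g(x)+h(q)-q^\top x\ge0,\\
S(x,\eps):=\{q\in B:D(x,q)\le\eps\}.
\end{gather*}
The function $g$ is convex and $1$-Lipschitz, and the compact convex set $S(x,\eps)$ is its $\eps$-subdifferential at $x$. Our aim is to meet many of these sets with few probes. For each $x$, fix $q_x\in B$ with $D(x,q_x)=0$, and let
\[
W(x):=\{v\in\R^d:\ |v^\top(q-q')|\le\eps/8\ \text{ for all }q,q'\in S(x,\eps)\}.
\]
If $x\in2B$, then $D(x,\cdot)$ is convex and $3$-Lipschitz, and hence at most $6$ on $B$. Therefore
\begin{equation}\label{eq:ball}
q_x+\tfrac\eps6(B-q_x)\subset S(x,\eps),\qquad\text{and so}\qquad W(x)\subset B.
\end{equation}

\subsection{Preliminary bounds}

\begin{lemma}[Stability of $\eps$-subdifferentials]\label{lem:stable}
If $x\in2B$ and $x'\in x+W(x)$, then
\[
S(x,\eps/4)\subset S(x',\eps/2)\subset S(x,\eps),\qquad |W(x)|\,|S(x',\eps/2)|\ge c\,\eps^d .
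\]
\end{lemma}

\begin{proof}
Write $S=S(x,\eps)$ and consider the convex function
\[
u(q):=D(x',q)-D(x',q_x)=D(x,q)-(q-q_x)^\top(x'-x).
\]
On $S$ we have $|u-D(x,\cdot)|\le\eps/8$. If $q\in B\setminus S$, the segment from $q_x$ to $q$ contains a point $\bar q$ with $D(x,\bar q)=\eps$. Since $u(q_x)=0$ and $u(\bar q)\ge7\eps/8$, convexity gives $u(q)\ge7\eps/8$. Hence $-\eps/8\le\min_Bu\le0$. As $D(x',\cdot)=u-\min_Bu$, we obtain
\[
u\le D(x',\cdot)\le u+\eps/8 .
\]
Thus $D(x',\cdot)\le\eps/2$ on $S(x,\eps/4)$, and $D(x',\cdot)\ge7\eps/8$ outside $S$. This proves the inclusions.

By convexity, $S(x,\eps/4)\supset q_x+\frac14(S-q_x)$, so $|S(x',\eps/2)|\ge4^{-d}|S|$. Let $Q$ be the ellipsoid that John's theorem gives for $S$, and let $Q^\circ$ be its polar. Then $|S|\ge|Q|$ and $S-S\subset2dQ$, so $W(x)\supset\frac{\eps}{16d}Q^\circ$. The volume bound follows from $|Q||Q^\circ|=|B|^2$.
\end{proof}

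\begin{lemma}[Random and fixed probes]\label{lem:random}
There is a random rank-$k$ probe $E$ such that every nonempty compact $S\subset B$ satisfies
\[
|S|\le C\diam(S)\,\mathbb P(E\cap S\ne\emptyset)^{(d-1)/r}.
\]
There is also a fixed family of at most $C\eps^{-r}$ probes whose union meets every ball of radius $\eps/6$ centered in $B$.
\end{lemma}

\begin{proof}
Choose uniformly an index $i\in\{1,\dots,d\}$, a set $I$ of $r$ other indices, and a point $\xi\in[-1,1]^I$. Let
\[
E:=\{q\in\R^d:\ q_j=\xi_jq_i\text{ for all }j\in I\}.
\]
Put $X_i:=\{(q_j/q_i)_{j\ne i}:q\in S,\ |q_i|=\|q\|_\infty>0\}\subset[-1,1]^{d-1}$. In the coordinates $q_i$ and $(q_j/q_i)_{j\ne i}$, the volume element has density $|q_i|^{d-1}\le1$. Hence $|S|\le\diam(S)\sum_i|X_i|$. The probe $E$ meets $S$ whenever $\xi$ lies in the projection of $X_i$ onto the coordinates in $I$. By the Loomis--Whitney inequality, this has probability at least $c\max_i|X_i|^{r/(d-1)}$.

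For the fixed family, take all pairs $(i,I)$ and let $\xi$ run over a grid of mesh at most $\eps/(6d)$. Given $q\in B\setminus\{0\}$, choose $i$ with $|q_i|=\|q\|_\infty$ and any $I$, and round each $q_j/q_i$ with $j\in I$ to the grid. This moves $q$ by at most $\eps/6$ onto one of the probes.
\end{proof}

\subsection{The selection principle}

\begin{proposition}[Sampling and repair]\label{prop:select}
Let $h_1,\dots,h_T$ be as above, with associated sets $S_t$ and $W_t$. Let $\Omega_t\subset2B$, and let $U_t$ be a bounded Borel set that contains $x+W_t(x)$ for all $x\in\Omega_t$. Suppose that
\begin{equation}\label{eq:diam}
\int_{U_t}\diam S_t(x,\eps/2)\,dx\le C\eps^{1-\gamma}\qquad(1\le t\le T).
\end{equation}
Then there is a family of at most $C\Phi_\gamma(T,\eps)$ rank-$k$ probes whose union meets $S_t(x,\eps)$ for all $t$ and all $x\in\Omega_t$.
\end{proposition}

\begin{proof}
By \eqref{eq:ball}, the fixed family of Lemma~\ref{lem:random} gives the bound $C\eps^{-r}$. We prove the other bound in $\Phi_\gamma$.

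\smallskip\noindent\emph{Step 1: sampling.} Put $\beta:=(d-1)/r$, and draw $n\ge1$ independent random probes. Let $U_t'$ be the set of $x\in U_t$ for which $S_t(x,\eps/2)$ misses all of them, and set
\[
Y_t:=\int_{U_t'}|S_t(x,\eps/2)|\,dx<\infty.
\]
All quantities here are measurable because $D$ is continuous. Let $\omega(x)$ be the probability that one random probe meets $S_t(x,\eps/2)$. Since $\omega^\beta(1-\omega)^n\le Cn^{-\beta}$ on $[0,1]$, Lemma~\ref{lem:random} and \eqref{eq:diam} give
\[
\mathbb E\,Y_t\le C\int_{U_t}\diam S_t(x,\eps/2)\,\omega(x)^\beta(1-\omega(x))^n\,dx\le C\eps^{1-\gamma}n^{-\beta}.
\]
Fix an outcome with $\sum_tY_t\le CT\eps^{1-\gamma}n^{-\beta}$.

\smallskip\noindent\emph{Step 2: repair.} Fix $t$ and drop it from the notation. As long as there is a point $x\in\Omega$ such that $S(x,\eps)$ misses all probes chosen so far, add a probe that contains $q_x$. Let $x_1,x_2,\dots$ be the points used.

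The sets $x_i+W(x_i)$ are pairwise disjoint. Indeed, suppose that $x'$ lies in those with indices $i<j$. Then Lemma~\ref{lem:stable} gives
\[
q_{x_i}\in S(x_i,\eps/4)\subset S(x',\eps/2)\subset S(x_j,\eps),
\]
contrary to the choice of $x_j$. The same lemma shows that $x_i+W(x_i)$ lies in $U'$ and contributes at least $c\eps^d$ to $Y$. The process therefore stops after at most $C\eps^{-d}Y$ steps.

\smallskip\noindent\emph{Step 3: counting.} After repairing for every $t$, we have at most
\[
n+CT\eps^{-(d-1+\gamma)}n^{-\beta}
\]
probes. Since $\theta=1/(1+\beta)$, it suffices to take $n=\lceil(T\eps^{-(d-1+\gamma)})^\theta\rceil$.
\end{proof}

\section{Approximation of convex and convex transformable functions}\label{sec:cvx}

The exponent for convex functions comes from the fact that an $\eps$-subdifferential has diameter $O(\sqrt\eps)$ on average.

\begin{proposition}[Upper bound for convex targets]\label{prop:cvx}
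Let $f_1,\dots,f_T$ be convex and $L$-Lipschitz on $K$, and let $0<\eps\le1$. There are a family $\Ecal$ of at most $C\Phi_{1/2}(T,\eps)$ rank-$k$ probes and convex functions $F_t\in\Pcal(\Ecal)$ with $f_t-\eps\le F_t\le f_t$ on $K$.
\end{proposition}

\begin{proof}
By scaling, we may assume $K\subset B$ and $L=1$. For a target $f$, take
\[
h(q):=\max_{y\in K}\bigl(q^\top y-f(y)\bigr).
\]
Then $g\le f$ on $K$. Equality holds at interior points, where $f$ has a subgradient in $B$, and hence on all of $K$. Take $\Omega=K$ and $U=2B$, which is allowed by \eqref{eq:ball}.

Let $\tau:=\sqrt\eps$. Every $q\in S(x,\eps/2)$ satisfies $g(x\pm\tau e_i)\ge g(x)-\eps/2\pm\tau q_i$. Consequently,
\[
\diam S(x,\eps/2)\le\sum_{i=1}^d\frac{g(x+\tau e_i)+g(x-\tau e_i)-2g(x)+\eps}{\tau}.
\]
On any line parallel to $e_i$, the second derivative of $g$ is a positive measure of mass at most $2$. The second difference above is therefore nonnegative, with integral at most $2\tau^2$ over that line. The integral of the diameter over $2B$ is thus at most $C(\tau+\eps/\tau)\le C\sqrt\eps$. This is \eqref{eq:diam} with $\gamma=\frac12$.

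Let $\Ecal$ be given by Proposition~\ref{prop:select}, and set
\[
F(x):=\max_{E\in\Ecal}\ \max_{q\in E\cap B}\bigl(q^\top\Pi_Ex-h(q)\bigr).
\]
Then $F$ is convex, $F\in\Pcal(\Ecal)$, and $F\le g$. For $x\in K$, some probe meets $S(x,\eps)$, so $F(x)\ge g(x)-\eps$.
\end{proof}

The members of $\Fcvx(M)$ are uniformly Lipschitz. If $F\in\Pcal(\Ecal)$ is within $\eps$ of $u$, and $\varphi$ is nondecreasing and $1$-Lipschitz, then $\varphi\circ F\in\Pcal(\Ecal)$ is within $\eps$ of $\varphi\circ u$. As $K$ is bounded, uniform estimates imply $L^p$ estimates. This proves the upper bounds of Theorem~\ref{thm:main} for $\gamma=\frac12$.

\begin{remark}[Gradients]\label{rem:grad}
Let $f\in\Fcvx(M)$, and apply the proposition on $K+\frac{\delta_0}2B$. If $F$ is differentiable at $x\in K$ and $\|v\|=\sqrt\eps\le\delta_0/2$, then
\[
f(x)-\eps+\nabla F(x)^\top v\le F(x+v)\le f(x)+\nabla f(x)^\top v+M\eps/2 .
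\]
Hence $\|\nabla F-\nabla f\|\le(1+M/2)\sqrt\eps$ almost everywhere on $K$. So $N$ rank-one probes achieve the $W^{1,p}$ error $O(N^{-2/(2d-1)})$, whereas $N$ affine pieces achieve only the order $N^{-1/d}$ \cite[Section 6]{PK}.
\end{remark}

\section{Approximation of quasiconvex functions}\label{sec:qcx}

\subsection{Simultaneous approximation of convex sets}

For a compact convex set $Z$ and a set $A$ of unit vectors, write
\[
P(Z,A):=\{x:\ a^\top x\le h_Z(a)\text{ for all }a\in A\}.
\]

\begin{theorem}[Simultaneous Dudley theorem]\label{thm:sets}
Let $Z_1,\dots,Z_T\subset B$ be nonempty compact convex sets, and let $0<\eps\le1$. There are a family $\Ecal$ of at most $C\Phi_0(T,\eps)$ rank-$k$ probes and sets $A_t$ of unit vectors in $\bigcup_{E\in\Ecal}E$ such that
\[
|A_t|\le C\eps^{-(d-1)/2},\qquad P(Z_t,A_t)\subset Z_t+\eps B\qquad(1\le t\le T).
\]
\end{theorem}

\begin{proof}
We use Section~\ref{sec:select} at accuracy $\eta:=\eps/3$. For one of the sets $Z$, take $h=h_Z|_B$, so that $g=\dist(\cdot,Z)$. Let $\Omega:=\{g=2\eta\}\subset2B$.

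\smallskip\noindent\emph{Step 1: the probes.} Let $x\in\Omega$ and $v\in W(x)$. Since $h$ is positively homogeneous, $D(x,q_x/2)=\eta$. Thus both $q_x$ and $q_x/2$ lie in $S(x,\eta)$, and $|q_x^\top v|\le\eta/4$. It follows that $|q^\top v|\le3\eta/8$ for all $q\in S(x,\eta)$. By Lemma~\ref{lem:stable}, this includes $q=q_{x+v}$. From
\[
q_x^\top v\le g(x+v)-g(x)\le q_{x+v}^\top v
\]
we get $0<g(x+v)\le3\eta$. We may therefore take $U=(Z+3\eta B)\setminus Z$. This set has volume at most $C\eta$, and all the diameters in \eqref{eq:diam} are at most $2$. Hence Proposition~\ref{prop:select} applies with $\gamma=0$, and gives $\Ecal$.

Each $x\in\Omega$ now admits $q\in\bigcup_{E\in\Ecal}E$ with $q^\top x-h_Z(q)\ge\eta>0$. By compactness of $\Omega$, there is a finite set $A'$ of unit vectors in the probes such that $P':=P(Z,A')$ misses $\Omega$. Since $P'$ is convex and contains $Z$, we have $P'\subset Z+2\eta B$.

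\smallskip\noindent\emph{Step 2: few facets for each set.} By Dudley's theorem, which is also Step 1 for $T=k=1$ after scaling, there are at most $C\eta^{-(d-1)/2}$ closed half-spaces that contain $P'$ and whose intersection lies in $P'+\eta B$. Let $H$ be one of them. Apply Helly's theorem to the complement of $H$ and the half-spaces defining $P'\ne\emptyset$. It shows that $H$ contains the intersection of at most $d$ of the latter. Let $A\subset A'$ collect their normals over all $H$. Then $|A|\le C\eps^{-(d-1)/2}$ and $P(Z,A)\subset P'+\eta B\subset Z+\eps B$.
\end{proof}

Since $\bigcap_{E\in\Ecal}(Z_t+E^\perp)\subset P(Z_t,A_t)$, this proves the upper bound of Theorem~\ref{thm:main} for $\gamma=0$.

\subsection{IqCNN approximation with shared probes}

\begin{proposition}[Upper bound for quasiconvex targets]\label{prop:qcx}
Let $f_1,\dots,f_T\in\Fqcx(L)$ and $0<\eps\le1$. There is a family $\Ecal$ of at most $C\Phi_1(T,\eps)$ rank-$k$ probes such that each $f_t$ is uniformly within $\eps$ on $K$ of a function \eqref{eq:probe} with all $a_i\in\bigcup_{E\in\Ecal}E$. For each target, the responses are continuous and piecewise linear, with at most $C\eps^{-(d+1)/2}$ breakpoints in total.
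\end{proposition}

\begin{proof}
By scaling, we may assume $K\subset\frac12B$ and $L=1$. Put $\eta:=\eps/3$ and $J:=\lceil1/\eta\rceil$. For a target $f$, let
\[
\tau_j:=\min_Kf+j\eta,\qquad Z_j:=\{x\in K:f(x)\le\tau_j\}\qquad(0\le j\le J).
\]
Apply Theorem~\ref{thm:sets} at accuracy $\eta$ to the sets $Z_j+\eta B$, $1\le j\le J$, of all the targets together. This uses at most $C\Phi_0(TJ,\eta)\le C\Phi_1(T,\eps)$ probes. It gives sets $A_j$ such that
\begin{equation}\label{eq:margin}
\dist(x,Z_j)>2\eta\quad\Longrightarrow\quad a^\top x>h_{Z_j}(a)+\eta\ \text{ for some }a\in A_j .
\end{equation}
For $a\in\bigcup_jA_j$, let $j_1<j_2<\cdots$ be the indices $j$ with $a\in A_j$, and put $j_0:=0$. Define
\[
\phi_a(s):=\tau_0+\sum_{i\ge1}(\tau_{j_i}-\tau_{j_{i-1}})\,\chi\Bigl(\frac{s-h_{Z_{j_i}}(a)}{\eta}\Bigr),\qquad F(x):=\max_a\phi_a(a^\top x).
\]
There are at most $2\sum_j|A_j|\le C\eps^{-(d+1)/2}$ breakpoints.

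Let $x\in K$. If all ramps of $\phi_a$ vanish at $a^\top x$, then $\phi_a(a^\top x)=\tau_0\le f(x)$. Otherwise, let $i$ be the last index whose ramp is positive. Then $x\notin Z_{j_i}$, so $\phi_a(a^\top x)\le\tau_{j_i}<f(x)$. Hence $\tau_0\le F\le f$ on $K$.

If $f(x)\le\tau_0+3\eta$, we are done. Otherwise, choose $1\le j\le J$ with $\tau_j+2\eta<f(x)\le\tau_j+3\eta$. Then $\dist(x,Z_j)>2\eta$, so \eqref{eq:margin} provides $a\in A_j$. The sets $Z_j$ increase with $j$, so all ramps of $\phi_a$ up to level $j$ equal $1$ at $a^\top x$. Therefore $F(x)\ge\tau_j\ge f(x)-\eps$.
\end{proof}

Grouping the responses by probe, and using the constant $\tau_0$ on unused probes, shows that $F\in\Pcal(\Ecal)$. This completes the upper bounds of Theorem~\ref{thm:main}. For $k=T=1$ there are at most $2|\Ecal|$ different vectors $a$, which gives the upper bounds of Theorem~\ref{thm:net}.

\section{Lower bounds}\label{sec:lower}

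We construct targets whose level sets have many flat facets. The facets tilt slowly from one level to the next, and each of them requires a probe close to its normal.

Fix $\gamma\in\{0,\frac12,1\}$ and $0<\eps\le\frac14$, and put $\Theta:=\eps^{-\gamma}\le\eps^{-r}$. The complexities are nondecreasing in $T$, and $\Phi_\gamma(T,\eps)=\eps^{-r}$ once $T\Theta\ge\eps^{-r}$. At the cost of a factor $2$, we may thus assume $T\Theta\le\eps^{-r}$. Let $m\ge1$ be the largest integer with $T\Theta m^{d-1+r}\le\eps^{-r}$, and set
\[
\ell:=1/m,\qquad \delta:=\eps m,\qquad G:=\{0,\ell,\dots,1-\ell\}^{d-1}.
\]
The facets will have size of order $\ell$, and their normals will have to be matched to within $O(\delta)$. The choice of $m$ and the inequality $r\le d-1$ give
\begin{equation}\label{eq:par}
c\,\Phi_\gamma(T,\eps)\le T\Theta m^{d-1}\le\delta^{-r},\qquad T\Theta\le(\ell/\delta)^r .
\end{equation}
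In particular, $\eps\le\delta\le\ell\le1$. We write $x=(w,z)\in\R^{d-1}\times\R$.

\subsection{A local obstruction}

A probe \emph{sees} $\zeta\in\R^{d-1}$ if it contains a vector $(\zeta',1)$ with $\|\zeta'-\zeta\|_\infty\le4\delta$. A \emph{slab} of slope $\zeta$ and half-thickness $\eta$ is a set of the form
\[
\{(w,z):\ \|w-w_0\|\le\ell/4,\ |z+\zeta^\top w-z_0|\le\eta\}.
\]
Let $V_\zeta$ consist of the $2d-2$ vectors $-\frac\eps2e_d\pm\frac\ell8(e_i-\zeta_ie_d)$, where $1\le i<d$.

\begin{lemma}[Unseen facets]\label{lem:local}
Suppose that no probe in $\Ecal$ sees $\zeta$. Then $0\in\operatorname{conv}(\Pi_EV_\zeta)$ for every $E\in\Ecal$. Suppose also that $R$ is a slab of slope $\zeta$ and half-thickness $\eta\ge\eps$, on which $f$ is affine with gradient $\rho(\zeta,1)$ for some $\rho\ge1$. Then
\[
\int_R|f-F|\ge c\,\eps|R|\qquad\text{for all }F\in\Pcal(\Ecal).
\]
\end{lemma}

\begin{proof}
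If $0\notin\operatorname{conv}(\Pi_EV_\zeta)$, there is $a\in E$ with $a^\top v<0$ for all $v\in V_\zeta$. This means that $|a_i-\zeta_ia_d|<4\delta a_d$ for all $i<d$. Hence $a_d>0$, and the vector $a/a_d$ shows that $E$ sees $\zeta$. This proves the first claim.

By the first claim and the quasiconvexity of each $g_E$,
\begin{equation}\label{eq:test}
F(y)\le\max_{v\in V_\zeta}F(y+v)\qquad\text{for all }y\in\R^d.
\end{equation}
Let $R'$ be $R$ shrunk by the factor $\frac12$ about its center. For $y\in R'$ and $v\in V_\zeta$, we have $y+v\in R$ and $f(y+v)\le f(y)-\eps/2$. With \eqref{eq:test}, this gives
\[
\eps/2\le|f-F|(y)+\sum_{v\in V_\zeta}|f-F|(y+v).
\]
Integrating over $R'$ yields $2^{-d-1}\eps|R|\le(2d-1)\int_R|f-F|$.
\end{proof}

\subsection{Slowly moving normals}

\begin{definition}[Tilt system]
A \emph{tilt system} consists of numbers $0=\vartheta_0<\dots<\vartheta_{J-1}\le\Theta$ with gaps at least $1$, and vectors $u_{t,\xi,j}\in\R^{d-1}$, for $1\le t\le T$, $\xi\in G$ and $0\le j<J$, such that
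\[
\|u_{t,\xi,j}\|\le\ell/8,\qquad \|u_{t,\xi,j}-u_{t,\xi,j'}\|\le\delta|\vartheta_j-\vartheta_{j'}|.
\]
Its \emph{slopes} are the $TJm^{d-1}$ vectors $\zeta_{t,\xi,j}:=\xi+u_{t,\xi,j}$, counted with multiplicity.
\end{definition}

\begin{lemma}[Slopes that are hard to see]\label{lem:tilt}
If $k=1$, there is a tilt system with $J\ge\Theta/2$ in which every probe sees at most $C$ slopes. If $k\ge2$, there is one with $J\ge c\Theta/\log(1/\eps)$ in which every probe sees at most $C\log^2(1/\eps)$ slopes.
\end{lemma}

\begin{proof}
\textbf{Case 1: $k=1$.} Let $J:=\lfloor\Theta\rfloor$ and $\vartheta_j:=j$. The grid
\[
\frac{\delta}{8d}\,\{0,1,\dots,\lceil\ell/\delta\rceil-1\}^{d-1}
\]
lies in the ball of radius $\ell/8$. By \eqref{eq:par}, it has at least $TJ$ points. List its points along a path whose consecutive points are grid neighbors. Cut $T$ disjoint runs of $J$ consecutive points from this path, and let $(u_{t,\xi,j})_j$ be the $t$-th run for every $\xi$. The slopes are then $\delta/(8d)$-separated. A line contains at most one vector $(\zeta',1)$, so it sees at most $C$ slopes.

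\smallskip\noindent\textbf{Case 2: $k\ge2$.} Let $b:=2^r$, let $H\ge0$ be the largest integer with $(H+1)b^H\le\Theta$, and put $J:=b^H$. Then $H\le\log_2(1/\eps)$ and $J\ge\Theta/(b(H+2))$. Also, $2^H\delta\le\ell$ by \eqref{eq:par}. Define
\[
\vartheta_j:=\sum_{i=0}^{H-1}2^i\lfloor j/b^i\rfloor,\qquad
u_{t,\xi,j}:=\frac1{16}\Bigl(\ell\,Y_{t,\xi}+\delta\sum_{i=0}^{H-1}2^i\,Y_{t,\xi,i,\lfloor j/b^i\rfloor}\Bigr),
\]
where all the variables $Y$ are independent and uniform in the unit ball of $\R^{d-1}$. We have $\vartheta_j\le HJ\le\Theta$ and $\|u_{t,\xi,j}\|\le\ell/8$. For $j<j'$, each index $i$ with $\lfloor j/b^i\rfloor\ne\lfloor j'/b^i\rfloor$ contributes at least $2^i$ to $\vartheta_{j'}-\vartheta_j$, and at most $2^i\delta/8$ to $\|u_{t,\xi,j}-u_{t,\xi,j'}\|$. Hence every outcome is a tilt system.

Fix an affine subspace $\Gamma\subset\R^{d-1}$ of dimension $k-1$, and so of codimension $r$. Order the triples $\nu=(t,\xi,j)$ lexicographically. Let $I_\nu$ be the indicator of the event $\dist(\zeta_\nu,\Gamma)\le5\sqrt d\,\delta$, and put $X:=\sum_\nu I_\nu$. Let $\mathcal G_\nu$ be generated by the variables that occur in the slopes up to and including $\nu$. We bound $\mathbb E[I_{\nu'}\mid\mathcal G_\nu]$ for $\nu'=(t',\xi',j')>\nu$.

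\begin{itemize}
\item Suppose that $(t',\xi')\ne(t,\xi)$. Then $Y_{t',\xi'}$ is independent of $\mathcal G_\nu$ and of the other variables in $\zeta_{\nu'}$, so the conditional probability is at most $C(\delta/\ell)^r$. It vanishes unless $\xi'$ is within $C\ell$ of $\Gamma$, which holds for at most $Cm^{k-1}$ points of $G$. By \eqref{eq:par}, these triples contribute at most
\[
CTJm^{k-1}(\delta m)^r=CTJm^{d-1}\delta^r\le C.
\]
The same computation gives $\mathbb EX\le C$.
\item Suppose that $(t',\xi')=(t,\xi)$. Let $i$ be the largest index with $\lfloor j'/b^i\rfloor>\lfloor j/b^i\rfloor$. The variable $Y_{t,\xi,i,\lfloor j'/b^i\rfloor}$ occurs in no slope up to $\nu$, so the conditional probability is at most $C2^{-ir}=Cb^{-i}$. Each $i$ arises for at most $b^{i+1}$ values of $j'$. These triples contribute at most $CH$.
\end{itemize}

Thus, with $\mu:=C(H+1)\ge1$, we have $\mathbb EX\le\mu$ and $\sum_{\nu'>\nu}\mathbb E[I_{\nu'}\mid\mathcal G_\nu]\le\mu$ for every $\nu$. Successive conditioning gives
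\[
\mathbb E\binom Xn=\sum_{\nu_1<\dots<\nu_n}\mathbb E[I_{\nu_1}\cdots I_{\nu_n}]\le\mu^n,
\qquad\text{so}\qquad
\mathbb E\Bigl(1+\frac1{2\mu}\Bigr)^X\le2 .
\]
By Markov's inequality, $\mathbb P(X\ge s)\le2e^{-s/(4\mu)}$.

For a probe $E$, the set $\{\zeta':(\zeta',1)\in E\}$ is either empty or an affine subspace of dimension $k-1$. All slopes lie in a ball of radius $C$. By rounding a base point and an orthonormal frame to precision $c\eps$, we obtain a fixed list of at most $\eps^{-C}$ subspaces $\Gamma$ with the following property: for every $E$, all slopes seen by $E$ lie within $5\sqrt d\,\delta$ of a single listed $\Gamma$. A union bound with $s=C\mu\log(1/\eps)$ completes the proof.
\end{proof}

\subsection{Targets with prescribed facets}

Fix a tilt system and an index $t$, which we omit from the notation. Put $u_{\xi,j}:=0$ for $\xi\in\ell\mathbb Z^{d-1}\setminus G$, and define
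\[
\lambda_{\xi,j}(w,z):=z+\tfrac12\|w\|^2-\tfrac12\|w-\xi\|^2+u_{\xi,j}^\top(w-\xi),\qquad
s_j:=\max_{\xi\in\ell\mathbb Z^{d-1}}\lambda_{\xi,j}.
\]
Each $\lambda_{\xi,j}$ is affine, with gradient $(\xi+u_{\xi,j},1)$. If $\|w-\xi\|=\varrho$, the sum of its last two terms lies between $-\varrho^2/2-\varrho\ell/8$ and $-\varrho^2/2+\varrho\ell/8$. This sum is at least $-\ell^2/16$ for $\varrho\le\ell/4$, and at most $-3\ell^2/16$ for $\varrho\ge3\ell/4$. Hence
\begin{equation}\label{eq:flat}
s_j=\lambda_{\xi,j}\quad\text{when }\|w-\xi\|\le\ell/4,\qquad\text{and in particular}\quad s_j(0)=0 .
\end{equation}
Comparison with the lattice point nearest to $w$ shows that the maximum is attained, and only at points $\xi$ with $\|w-\xi\|\le\sqrt d\,\ell/2+\ell/4\le\sqrt d\,\ell$. Therefore $s_j$ is convex, and it is Lipschitz on each bounded set with a constant that depends only on that set. Since $\ell\delta=\eps$, we also obtain
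\begin{equation}\label{eq:slow}
|s_j-s_{j'}|\le\sqrt d\,\eps\,|\vartheta_j-\vartheta_{j'}|\qquad\text{on }\R^d.
\end{equation}

\begin{lemma}[Hard targets]\label{lem:target}
Let $\gamma\in\{\frac12,1\}$. There are a function $f:\R^d\to\R$ with $f(0)=0$ and slabs $R_{\xi,j}$, for $\xi\in G$ and $0\le j<J$, with the following properties.
\begin{enumerate}
\item The slabs have disjoint interiors and lie in $C_1B$, where $C_1$ depends only on $d$. The slab $R_{\xi,j}$ has slope $\zeta_{\xi,j}$ and half-thickness $\eps^\gamma$.
\item On $R_{\xi,j}$, the function $f$ is affine with gradient $\rho_j(\zeta_{\xi,j},1)$, where $\rho_j\ge1$.
\item If $\gamma=1$, then $f$ is quasiconvex, and it is Lipschitz on each bounded set with a constant that depends only on that set. If $\gamma=\frac12$, then $f$ is convex, $\nabla f$ is $1$-Lipschitz, and $\nabla f(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
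\textbf{Case 1: $\gamma=1$.} Put $y_j:=s_j-4d\eps\vartheta_j$. By \eqref{eq:slow}, $y_j-y_{j+1}>2\eps$ everywhere. Define
\[
f:=\sum_{j=0}^{J-1}2\eps\,\chi\Bigl(\frac{y_j}{2\eps}\Bigr),\qquad
R_{\xi,j}:=\{\|w-\xi\|\le\ell/4,\ 0\le y_j\le2\eps\}.
\]
Near any point at most one summand is nonconstant, which gives the Lipschitz bound. For $0\le v<2\eps$, the sublevel set $\{f\le2\eps j+v\}$ equals $\{y_j\le v\}$, and is therefore convex. All other sublevel sets are empty or equal to $\R^d$. The remaining claims, with $\rho_j=1$, follow from \eqref{eq:flat} and $0\le\eps\vartheta_j\le1$.

\smallskip\noindent\textbf{Case 2: $\gamma=\frac12$.} Put $\rho_j:=1+4d\sqrt\eps\,\vartheta_j\in[1,1+4d]$. Define
\[
f^0:=\max\Bigl\{0,\ \max_j\bigl(\rho_js_j-\tfrac12\rho_j^2\bigr)\Bigr\},\qquad
R^0_{\xi,j}:=\{\|w-\xi\|\le\ell/4,\ |s_j-\rho_j|\le\sqrt\eps\}.
\]
The function $f^0$ is convex, and $f^0\ge0=f^0(0)$. On $R^0_{\xi,j}$, the $j$-th term is nonnegative because $\sqrt\eps\le\frac12$. Let $j'\ne j$ and $\Delta:=|\vartheta_j-\vartheta_{j'}|\ge1$. On $R^0_{\xi,j}$, the $j$-th term minus the $j'$-th term equals
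\[
\tfrac12(\rho_j-\rho_{j'})^2+(\rho_j-\rho_{j'})(s_j-\rho_j)+\rho_{j'}(s_j-s_{j'}).
\]
By \eqref{eq:slow}, this is at least $\eps\Delta\bigl(8d^2\Delta-4d-(1+4d)\sqrt d\bigr)\ge0$. Hence $f^0$ is affine on $R^0_{\xi,j}$, with gradient $q_{\xi,j}:=\rho_j(\zeta_{\xi,j},1)$, and this vector is a subgradient of $f^0$ at every point of the slab.

Let $f(x):=\min_y\bigl(f^0(y)+\frac12\|x-y\|^2\bigr)$ be the Moreau envelope of $f^0$. It is convex and has a $1$-Lipschitz gradient. Since $f\ge0=f(0)$, we have $\nabla f(0)=0$. If $q$ is a subgradient of $f^0$ at $y$, then $y$ is the minimizer for $x=y+q$, so
\[
f(y+q)=f^0(y)+\tfrac12\|q\|^2 .
\]
Thus $f$ is affine with gradient $q_{\xi,j}$ on $R_{\xi,j}:=R^0_{\xi,j}+q_{\xi,j}$. The vectors $q_{\xi,j}$ are distinct, so these slabs have disjoint interiors. They lie in a ball whose radius depends only on $d$.
\end{proof}

\subsection{Lower bound on the number of probes}

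\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take the tilt system of Lemma~\ref{lem:tilt}, and let $X_*$ be its bound on the number of slopes seen by one probe. Suppose that
\[
|\Ecal|\le N_*:=\frac{TJm^{d-1}}{2X_*}.
\]
By \eqref{eq:par}, $N_*\ge c\Phi_\gamma(T,\eps)$ if $k=1$, and $N_*\ge c\Phi_\gamma(T,\eps)/\log^3(1/\eps)$ if $k\ge2$. At least half of all slopes are seen by no probe of $\Ecal$. So for some $t$, at least $Jm^{d-1}/2$ of the slopes $\zeta_{t,\xi,j}$ are unseen.

First let $\gamma\in\{\frac12,1\}$, and let $f_1,\dots,f_T$ be the functions of Lemma~\ref{lem:target}. Each slab has volume $c\ell^{d-1}/\Theta$. Summing Lemma~\ref{lem:local} over the unseen slabs of $f_t$ gives
\[
\|f_t-F\|_{L^1(C_1B)}\ge c\,\eps J/\Theta\qquad\text{for all }F\in\Pcal(\Ecal).
\]
Choose $\Lambda$ with $C_1B\subset\Lambda K$. For a small constant $c'$, the targets $x\mapsto c'f_t(\Lambda x)$ lie in $\Fqcx(L)$ when $\gamma=1$. When $\gamma=\frac12$, they are $L$-Lipschitz on $K$ and lie in $\Fcvx(M)\subset\Fct(M)$. The model $\Pcal(\Ecal)$ is invariant under these rescalings. By H\"older's inequality, one of the targets therefore has error at least $c\eps J/\Theta$ in every $L^p(K)$.

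Now let $\gamma=0$, so that $J=\Theta=1$. For each $t$, take $Z_t:=\{s_0\le0\}\cap C_1B$, where $s_0$ is built from the vectors $u_{t,\xi,0}$ and $C_1$ is a large constant. Suppose that $\zeta=\zeta_{t,\xi,0}$ is unseen, and let $y$ be the point with $w=\xi$ and $s_0(y)=\eps/2$. By \eqref{eq:flat}, $y+V_\zeta\subset Z_t$. Lemma~\ref{lem:local} then gives $y\in Z_t+E^\perp$ for every $E\in\Ecal$. On the other hand, $\dist(y,Z_t)\ge c\eps$, because $s_0$ is Lipschitz on $C_1B$. After scaling the sets into $B$, the error is again at least $c\eps J/\Theta$.

Finally, let $\eps'$ be a small prescribed accuracy. Apply the above with $\eps=C\eps'$ if $k=1$, and with $\eps=C\eps'\log(1/\eps')$ if $k\ge2$. For a large enough $C$, the error exceeds $\eps'$, so more than $N_*$ probes are needed. Both exponents of $1/\eps$ in $\Phi_\gamma$ are at most $d-1$. Hence $\Phi_\gamma(T,\eps)\ge(\eps'/\eps)^{d-1}\Phi_\gamma(T,\eps')$, and the stated bounds follow.
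\end{proof}

\begin{remark}[An explicit quasiconvex target]
For $k=T=1$ and the uniform norm, a single rational function is already hard at every small accuracy. Fix $D>\max_K|x_1|$, and let
\[
f(x):=\frac{x_d+x_2^2+\dots+x_{d-1}^2}{D+x_1},
\]
which is quasiconvex on $K$. For $y$ near $0$, put $\zeta(y):=(-f(y),2y_2,\dots,2y_{d-1})$. Use the test vectors $v=-\eps e_d\pm\ell_i(e_i-\zeta_i(y)e_d)$, where $\ell_1$ is a small constant and $\ell_i=\sqrt{\eps/2}$ for $2\le i<d$. Substitution gives $f(y+v)\le f(y)-c\eps$. As in Lemma~\ref{lem:local}, an error below $c\eps/2$ forces some line to contain a vector $(\zeta',1)$ with $|\zeta_i'-\zeta_i(y)|<\eps/\ell_i$ for all $i$. The values $\zeta(y)$ fill a neighborhood of $0$ in $\R^{d-1}$, and each line accounts for a volume $O(\eps^{d/2})$ of them. So at least $c\eps^{-d/2}$ lines are needed.
\end{remark}

\subsection{Lower bound on the number of breakpoints}

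\begin{proof}[Completion of the proof of Theorem~\ref{thm:net}]
Only the lower bound on breakpoints remains. By scaling, assume $B\subset K$ and $L=1$. Put $\eta:=8\eps$. Let $\psi$ be continuous with $\psi(0)=0$, with slope $1$ on each interval $[2j\eta,(2j+1)\eta]$, and with slope $0$ elsewhere. Then $f(x):=\psi(\|x\|)$ belongs to $\Fqcx(1)$. Let $F$ be as in \eqref{eq:probe}, with continuous piecewise-linear responses and $|f-F|\le\eps$ on $K$. Evaluating at $sa_i$ gives $\phi_i(s)\le\psi(s)+\eps$ for $0\le s\le1$.

Fix a radius $\varrho=(2j+1)\eta\in[\frac14,\frac12]$ and a point $x$ with $\|x\|=\varrho$. An index $i$ that attains the maximum at $x$ satisfies
\begin{gather*}
\phi_i(\varrho)\ge\phi_i(a_i^\top x)\ge\psi(\varrho)-\eps,\\
\phi_i(\varrho-\eta)\le\psi(\varrho)-7\eps,\qquad
\phi_i(\varrho+\eta)\le\psi(\varrho)+\eps .
\end{gather*}
Thus $\phi_i$ has a breakpoint in $(\varrho-\eta,\varrho+\eta)$, and $a_i^\top x>\varrho-\eta$. The last inequality confines $x$ to a cap of angular radius $O(\sqrt\eps)$ about $a_i$. To cover the sphere, at least $c\eps^{-(d-1)/2}$ responses must therefore have a breakpoint in this interval. There are at least $c/\eps$ such radii, and their intervals are disjoint. The total is at least $c\eps^{-(d+1)/2}$.
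\end{proof}

\section{Conclusion}

Convex sets can share their facet normals: $T$ of them need only $\sqrt T$ times as many directions as the worst single one. This reduces the number of IqCNN probes for a Lipschitz quasiconvex target from $O(\eps^{-d})$ to the optimal order $\eps^{-d/2}$. For targets with a convex latent function, the optimal order is $\eps^{-(2d-1)/4}$. One selection principle and one family of hard examples give these orders, their dependence on the number of targets, and the exponents for probes of every rank.

Two points remain open. For $k\ge2$, the bounds of Theorem~\ref{thm:main} differ by a power of $\log(1/\eps)$. We also have no lower bound matching the gradient rate of Remark~\ref{rem:grad}.

\end{document}
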